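# Individually Fair and Diverse Selection at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting $k$ points from a finite metric space under two opposing demands. Individual fairness asks that populous balls contain selected points, and diversity asks that small balls contain few. We show that both demands can be met on all balls at once, up to a constant dilation of the radii, while every point is selected with an exactly prescribed probability. For any probabilities $p$ with sum $k$ and any $\varepsilon\in(0,2/3]$, we construct in polynomial time a lottery with marginals $p$ whose every outcome $S$ satisfies
$$|S\cap B(x,(3+\varepsilon)r)|\ge\lfloor p(B(x,r))\rfloor,\qquad |S\cap B(x,r)|\le\lceil p(B(x,(5+8/\varepsilon)r))\rceil$$
for all points $x$ and radii $r$. A dilation below 3 is impossible on either side. As a consequence, every finite metric space can be split into any given number of classes so that no class has more than one point more in a ball than any other class has in the concentric ball of 17 times the radius. A second algorithm, with dilations $3+\varepsilon$ and $O(1/\varepsilon)$, also gives a Bernstein inequality for every linear statistic. These results round any feasible system of fractional packing and covering constraints on balls with integer bounds, at constant dilation and with no loss in a linear objective.

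## 1 Introduction

Facility locations, data summaries and citizens' panels are all small sets chosen to stand for a large population. Such a set should leave nobody unrepresented, and it should not spend its places on near-duplicates. The first goal is captured by *individual fairness* [12]: each of the $n$ points should have one of the $k$ selected points about as close as its $(n/k)$-th nearest neighbor. The second is captured by *diversity* measures, such as the least distance between two selected points.

Li and Wang [13] brought the two goals together. They gave bicriteria approximations for three diversity objectives, one at a time, subject to one fairness radius per point. Their work raises a more general question. Fairness is a *lower* bound on the number of selected points in a ball, and max-min diversity amounts to an *upper* bound on that number. How far are lower and upper bounds on balls compatible in an arbitrary metric space?

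A single radius per point is often not enough. A district with ten times $n/k$ residents deserves ten representatives, and it should not receive thirty. A single set is often not enough either. Suppose that a city rotates $k$ mobile clinics among $n$ sites. It wants every site to host equally often, and in *every* week it wants the clinics to be near all residents and far from one another. Sampling one site from each district does not achieve this, because two clinics may face each other across a boundary. Discarding boundary sites violates equal treatment, and in high dimension almost every site may lie near a boundary.

**Our Contributions.** We show that these requirements are compatible in every finite metric space, up to a constant dilation of the radii. Given selection probabilities $p$ with sum $k$, call a set *$(a,b)$-balanced* if it gives every ball at least the floor of its expected count, up to dilation $a$, and at most the ceiling, up to dilation $b$. Let $\varepsilon\in(0,2/3]$.

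- **Balanced Lotteries:** Every such $p$ is exactly the marginal vector of a lottery over at most $2n$ sets, each $(3+\varepsilon,5+8/\varepsilon)$-balanced. The lottery is computed deterministically in polynomial time (Theorem 2). Neither dilation can be below 3 (Theorem 1).
- **Fair and Diverse Partitions:** For every $q\le n$, the points can be partitioned into $q$ classes that agree on every ball up to one point and dilation 17. If $n=qk$, every class is an $11/3$-fair $k$-selection, and each of its points is at least $1/17$ of its fair radius away from the others (Theorem 3).
- **Concentration:** With dilations $(3+\varepsilon,900/\varepsilon)$, one can sample with exact marginals so that every linear statistic obeys the Bernstein bound of independent sampling, up to an absolute constant (Theorem 4).
- **Simultaneous Guarantees:** One linear program handles ball quotas, max-min diversity, expected max-sum diversity, expected $k$-median cost and linear constraints on the marginals together. The radii and the three objectives lose constant factors, and the linear constraints are kept exactly (Theorem 5).

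To our knowledge, this is the first rounding for general metrics that keeps the marginals exact and enforces both quotas at all scales.

## 2 Related Work

**Individual Fairness and Proportional Representation.** The fair radius is due to Jung et al. [12], and it was combined with clustering costs in [16, 19]. The algorithms of Li and Wang [13] relax it by a factor of 3, and their constant-factor max-min algorithm takes time exponential in $k$. Proportional notions of representation were developed in [3, 6], and lotteries with covering guarantees in [11]. Closest to our first algorithm is that of Ebadian and Micha [8]. They cut the uniform marginals into unit bundles by repeatedly taking a smallest ball of mass one, and then sample one point per bundle. Our lower quota comes from this idea. Their method does not keep the sampled points apart.

**Diversity Maximization with Side Constraints.** Addanki et al. [1] introduced the ball LP for group-fair max-min diversification. Mestre et al. [17] round it by drawing points in proportion to their mass and deleting their neighbors, as in the Pivot algorithm [2]. This gives separation at one scale and a lower-tail bound, but it does not preserve the marginals or the cardinality. Our second algorithm uses the same draw and hands the deleted mass to the drawn point, which makes the step unbiased. Constant factors with exact group quotas are obtained in [17] and [15], in time at least exponential in $k$ and in the number of groups, respectively.

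**Balanced Sampling and Dependent Rounding.** Both quotas hold without dilation on the line, by systematic sampling [14], and on laminar families, by pairwise dependent rounding [5, 7, 18]. The local pivotal method [9] is designed to spread a sample in space, but we know of no worst-case quota guarantee for it in general metrics. The Hajnal–Szemerédi theorem [10] yields equal-sized classes that are separated at one scale, with no covering guarantee. Our second algorithm uses the pairwise step of [7, 18], and its analysis uses a potential of the kind introduced by Bansal [4].

## 3 Problem Definition

Let $(P,d)$ be a metric space with $n$ points. We write $B(x,r)$ and $B^\circ(x,r)$ for the closed and open balls around $x\in P$. For a vector $y$, let $y(A)=\sum_{v\in A}y_v$, and let $y|_A$ be its restriction to $A$. Inputs to algorithms are rational. We use the objectives
$$\mathsf{div}_{\rm mm}(S)=\min_{u\ne v\in S}d(u,v),\qquad \mathsf{div}_{\rm ms}(S)=\sum_{u,v\in S}d(u,v),\qquad \mathsf{cost}(S)=\sum_{x\in P}d(x,S).$$

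**Definition 1** (Fair Selection [12, 13]). *The fair radius $r(x)$ is the least $r$ with $|B(x,r)|\ge n/k$. A set $S$ of $k$ points is $\alpha$-fair if $d(x,S)\le\alpha\,r(x)$ for all $x\in P$.*

**Definition 2** (Fractional Selection). *A fractional $k$-selection is a vector $p\in[0,1]^P$ whose sum is the integer $k$. A random set $S$ has marginals $p$ if $\Pr[v\in S]=p_v$ for all $v$.*

We allow $p_v=0$, so $P$ may contain clients that cannot be selected.

**Definition 3** (Balanced Set). *For $a,b\ge1$, a set $S$ is $(a,b)$-balanced for $p$ if, for all $x\in P$ and $r\ge0$,*
$$|S\cap B(x,ar)|\ge\lfloor p(B(x,r))\rfloor\qquad\text{and}\qquad|S\cap B(x,r)|\le\lceil p(B(x,br))\rceil .$$

We call these inequalities the *lower quota* and the *upper quota*. For large $r$ they force $|S|=k$. When $p\equiv k/n$, the lower quota implies $a$-fairness. It also gives every ball of $\ell n/k$ points $\ell$ representatives within $a$ times its radius.

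A point with $p_v=1$ can be given mass zero and added to every output afterwards, which preserves both quotas. Our rounding algorithms therefore assume $p_v<1$ for all $v$.

**Necessity of Dilation.** If the marginals are ignored, the best dilations can be determined exactly.

**Theorem 1.** *For every fractional $k$-selection $p$, a $(3,3)$-balanced subset of its support can be found in polynomial time. For every even $k\ge2$, there is an instance in which every $k$-subset of the support misses some lower quota by $k/2$ whenever $a<3$, and exceeds some upper quota by $k/2$ whenever $b<3$.*

Appendix A.1 gives the proof. A random set with marginals $p$ lies in the support of $p$, so the lower bound applies to lotteries as well.

## 4 Our Algorithms

We first construct an explicit lottery, then a sampler with concentration, and finally apply both to optimization.

```
Algorithm 1: BundleLottery
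Input: fractional k-selection p, accuracy ε ∈ (0, 2/3]
μ_1 ← p
for i = 1, ..., k do
    B(z_i, R_i) ← a ball of least radius with μ_i-mass at least 1
    σ_i ← ε R_i / 2
    c_i ← a point c ∈ B(z_i, R_i) maximizing μ_i(B°(c, σ_i))
    ν_i ← all of μ_i on B°(c_i, 2σ_i), topped up to mass 1 with
          μ_i-mass from B(z_i, R_i), splitting at most one point
    μ_{i+1} ← μ_i − ν_i
for i = k, ..., 1 do
    order supp(ν_i): first the ring   (σ_i ≤ d(u, c_i) < 2σ_i),
                     then the outside (d(u, c_i) ≥ 2σ_i),
                     last the core    (d(u, c_i) < σ_i)
    for each u in this order do
        I_i(u) ← the leftmost subset of [0,1) of length ν_i(u) avoiding
                 the sets I_i(·) already chosen and
                 all I_j(v) with j > i and d(u, v) < σ_i
return S(t) = {u : t ∈ I_i(u) for some i}, for t uniform in [0,1)
```

**Overview of Algorithm 1.** The first loop cuts $p$ into unit bundles $\nu_i$ of nondecreasing radius. The second loop decides which point represents each bundle at each time $t\in[0,1)$. A point is unavailable while a nearby point of a later bundle is in use. To leave enough room, each bundle contains a *core*, a heaviest small ball nearby, together with all remaining mass around it. The core is always available, and it is heavy enough to fill the time that the other points cannot use.

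**Lemma 1.** *Every step of Algorithm 1 can be carried out. The radii $R_i$ are positive and nondecreasing, and $\operatorname{supp}\nu_i$ has diameter at most $(2+\varepsilon)R_i$. For each $t$ and $i$ there is a unique point $s_i(t)$ with $t\in I_i(s_i(t))$, and $d(s_i(t),s_j(t))\ge\sigma_i$ for $i<j$.*

Appendix A.2 gives the proof. We can now state the main result.

**Theorem 2.** *For every fractional $k$-selection $p$ and $\varepsilon\in(0,2/3]$, Algorithm 1 computes in polynomial time a lottery over at most $2n$ sets with the following properties, where $b=5+8/\varepsilon$.*

1. *Its marginals are $p$, and each of its sets is $(3+\varepsilon,b)$-balanced.*
2. *Any two of its sets $S,S'$ satisfy $|S\cap B(x,r)|\le|S'\cap B(x,br)|+1$ for all $x$ and $r$.*
3. *If $q$ is a positive integer and $qp$ is integral, all probabilities in the lottery are multiples of $1/q$.*

*Proof Sketch.* A bundle that is small compared with $r$ and touches $B(x,r)$ lies inside a dilation of that ball. It contributes exactly one point and one unit of mass there. By Lemma 1, the large bundles together contribute at most one point to $B(x,r)$. The full proof is in Appendix A.3. □

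Uniform marginals turn the lottery into a partition.

**Theorem 3.** *For every positive integer $q\le n$, one can partition $P$ in polynomial time into $S_1,\dots,S_q$ so that*
$$|S_i\cap B(x,r)|\le|S_j\cap B(x,17r)|+1\qquad\text{for all }i,j,x,r.$$
*If $n=qk$, the classes are also $(11/3,17)$-balanced for $p\equiv k/n$. In particular, each class is an $11/3$-fair $k$-selection, and distinct points $u,v$ of a class satisfy $d(u,v)\ge r(u)/17$.*

Appendix A.4 gives the proof.

A lottery with so few outcomes may badly misrepresent a group that is unrelated to the metric. Our second algorithm avoids this. It maintains a selected set $S$ and a vector $y\in[0,1)^P$ of unselected mass, and it uses two unbiased operations.

- **Gather**$(\omega)$, for $0\le\omega\le y$, draws a point $u$ with probability $\omega_u/\omega(P)$, moves all of the mass $\omega$ to $u$, and returns $u$.
- **Duel**$(u,w)$, for $y_u+y_w\ge1$, lets $u$ win with probability $(1-y_w)/(2-y_u-y_w)$ and lets $w$ win otherwise. The winner leaves the support of $y$ and joins $S$. The loser keeps mass $y_u+y_w-1$.

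```
Algorithm 2: ScaleSample
Input: fractional k-selection p, accuracy ε ∈ (0, 2/3]
y ← p;  S ← ∅;  L ← 26 + 78/ε;  σ ← (least positive distance)/(2L)
while y ≠ 0 do
  Select:
    while some ball of radius at most Lσ has y-mass at least 1 do
        take such a ball of least radius
        Q ← an inclusion-minimal subset of it with y(Q) ≥ 1
        fix w ∈ Q;  u ← Gather(y restricted to Q∖{w});  Duel(u, w)
  Separate:
    while A = {v ∈ supp(y) : d(v, supp(y)∖{v}) ≤ σ} is nonempty do
        draw v ∈ A with probability y_v / y(A)
        move all y-mass of B(v, σ) to v
  Stir:
    scan c ∈ supp(y) by nonincreasing y(B(c, 3σ)), and keep c if
        B(c, 3σ) is disjoint from the 3σ-balls of the points kept so far
    for u ∈ supp(y): c(u) ← first kept c with B(c, 3σ) meeting B(u, 3σ)
    for kept c: ω_c ← ½ (y on B(c, 3σ)) + ½ (y on {u : c(u) = c})
    with all ω_c now fixed, run Gather(ω_c) for each kept c
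  σ ← 2σ
return S
```

**Overview of Algorithm 2.** Each round handles one scale. *Select* turns concentrated mass into selected points, which yields the lower quota. *Separate* leaves at most one candidate in each small ball, which yields the upper quota.

**Lemma 2.** *Algorithm 2 performs polynomially many operations and random draws on rationals of polynomial length. It keeps $y\in[0,1)^P$, and its output is always $(3+\varepsilon,900/\varepsilon)$-balanced.*

Appendix A.5 gives the proof. *Separate* can delete many points together and so creates positive correlations. The purpose of *Stir* is to make enough progress to pay for them. To measure progress, fix $K=200$ and $\lambda\in[-1/K,1/K]^P$, and let
$$\varphi_v(s)=\lambda_vs+K\lambda_v^2s(1-s),\qquad \Phi=\lambda(S)+\sum_v\varphi_v(y_v).$$

**Lemma 3.** *Suppose a Gather or Duel in Algorithm 2 changes $y+\mathbf 1_S$ by $\Delta$ and changes $\Phi$ to $\Phi'$. Conditionally on the past,*
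$$\mathbb E\,e^{\Phi'}\le\exp\Big(\Phi-144\sum_v\lambda_v^2\,\mathbb E\Delta_v^2\Big).$$

**Lemma 4.** *Suppose a Separate phase turns $y$ into $y'$, and put $m_u=y(B(u,2\sigma))-y_u$. Then $\mathbb Ey'=y$, and for every $h\in[-1/100,1/100]^P$,*
$$\mathbb E\,e^{h\cdot y'}\le\exp\Big(h\cdot y+9\sum_uh_u^2y_um_u\Big).$$

The proofs are in Appendices A.6 and A.7.

**Theorem 4.** *For every fractional $k$-selection $p$ and $\varepsilon\in(0,2/3]$, the output $S$ of Algorithm 2 has marginals $p$ and is always $(3+\varepsilon,900/\varepsilon)$-balanced. For every $f\in[-1,1]^P$ and $t>0$,*
$$\Pr\big[|f(S)-f\cdot p|\ge t\big]\le2\exp\Big(-\frac{t^2}{800V+400t}\Big),\qquad V=\sum_vf_v^2p_v(1-p_v).$$

*Proof Sketch.* By Lemma 3, *Select* does not increase $\mathbb Ee^\Phi$. In *Stir*, each surviving point competes with mass comparable to that of its whole neighborhood. The resulting gain from Lemma 3 cancels the loss in Lemma 4. The full proof is in Appendix A.8. □

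For example, fix any $m$ groups, which may overlap and need not be known to the algorithm. With probability at least $1-\delta$, every group $G$ receives $p(G)\pm O\big(\sqrt{p(G)\log(2m/\delta)}+\log(2m/\delta)\big)$ points.

We now apply the roundings to optimization. A *lower requirement* has the form $|T\cap B(x,r)|\ge\ell$, and an *upper requirement* has the form $|T\cap B(x,r)|\le\ell$, where $\ell$ is an integer.

**Theorem 5.** *We are given $k\ge2$, $\varepsilon\in(0,2/3]$, a list of lower and upper requirements, numbers $D$ and $C$, and a polytope $\Pi$ described by explicit inequalities. Suppose some random $k$-set $T$, possibly a fixed set, always meets the requirements and has $\mathsf{div}_{\rm mm}(T)\ge D$. Suppose also that its marginals lie in $\Pi$ and $\mathbb E\,\mathsf{cost}(T)\le C$. Then, without knowing $T$, we can sample in polynomial time a $k$-set $S$ with marginals in $\Pi$ such that:*

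1. *$S$ always meets each lower requirement at radius $ar$ and each upper requirement at radius $r/b$;*
2. *$\mathsf{div}_{\rm mm}(S)\ge D/(2b)$ always;*
3. *$\mathbb E\,\mathsf{cost}(S)\le ab\,C$;*
4. *$\mathbb E\,\mathsf{div}_{\rm ms}(S)\ge\mathbb E\,\mathsf{div}_{\rm ms}(T)/(4+4ab)$.*

*Here $a=3+\varepsilon$. We may take $b=5+8/\varepsilon$ and obtain an explicit lottery, or take $b=900/\varepsilon$ and obtain the tail bound of Theorem 4.*

Appendix A.9 gives the proof. The $\alpha$-fairness constraint of [13] is the special case of one lower requirement per point, with $\ell=1$. The polytope $\Pi$ can express equal chances, expected group sizes, or a bound on total relevance. For any one linear objective, the best set of the explicit lottery is at least as good as the fractional solution.

## 5 Conclusion

We showed that lower and upper quotas on all balls of a finite metric space can be met together, at constant dilation, with exact selection probabilities. This can be done by a short explicit lottery or by a sampler with Bernstein-type concentration.

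The results have limits. For a single diversity objective, the constants in Theorem 5 are larger than those in [13]. The theorem does not cover the sum-min objective of [13], which is not controlled by the marginals: for two distant tight clusters of mass 2, every balanced set splits $2+2$, whereas a lottery over splits $1+3$ and $3+1$ always has an isolated point. We have not evaluated the algorithms empirically.

Two questions remain open. The best upper dilation compatible with exact marginals and a constant lower dilation lies between 3 and 17, and we do not know whether $(3,3)$ is achievable. We also do not know whether every outcome can in addition be made a base of a given matroid when $p$ lies in its base polytope. That would make group quotas exact.

## A Missing Proofs

We repeatedly use the fact that an integer greater than $m-1$ is at least $\lfloor m\rfloor$.

### A.1 Proof of Theorem 1

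Repeat the following $k$ times. Among the balls whose center has positive remaining mass, take a ball $B(z,R)$ of least radius with remaining mass at least 1. Select $z$, and remove from this ball a unit bundle that includes all remaining mass of $B^\circ(z,R)$. This is possible by the minimality of $R$. All masses are below 1, so $R>0$ and the selected centers are distinct. Fix $B=B(x,r)$.

**Lower Quota:** While $B$ has remaining mass at least 1, the chosen radius is at most $2r$. By the time this ends, more than $p(B)-1$ mass has been removed from $B$. So at least $\lfloor p(B)\rfloor$ of these bundles touch $B$, and their centers lie in $B(x,3r)$.

**Upper Quota:** Suppose $h$ centers in $B$ have radius at most $2r$. Their bundles lie in $B(x,3r)$. A center in $B$ of larger radius removes all remaining mass of $B$, which is positive. Hence there is at most one such center, and if there is one, then $p(B(x,3r))>h$.

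**Tightness:** Take a set $F$ of $2k$ points of mass $1/2$. For each $k$-subset $A\subset F$, add a point $x_A$ of mass zero joined to the points of $A$ by unit edges, and use the shortest-path metric. Then $x_A$ is at distance 1 from each point of $A$ and at distance 3 from each point of $F\setminus A$. So $p(B(x_A,s))=k/2$ for $1\le s<3$. For any $k$-set $S\subset F$, the ball $B(x_{F\setminus S},a)$ contains no point of $S$ when $a<3$, and $B(x_S,1)$ contains all $k$ of them. □

### A.2 Proof of Lemma 1

Since $\mu_i(P)=k-i+1\ge1$ and every point has mass below 1, the radius $R_i$ exists and is positive. The vectors $\mu_i$ decrease, so the radii do not. Fix $i$ and write $z,R,\sigma,c$ without the index. As $3\sigma\le R$, the minimality of $R$ gives
$$\mu_i(B^\circ(c,3\sigma))<1\le\mu_i(B(z,R)).\tag{1}$$
Hence $\nu_i$ exists. Its support lies in $B(z,R)\cup B^\circ(c,2\sigma)$ with $c\in B(z,R)$, so its diameter is at most $2R+2\sigma=(2+\varepsilon)R$.

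Consider the choice of $I_i(u)$. Let $m$ be the $\nu_i$-mass of $u$ together with the points before it in the order. The later bundles forbid a set of length at most $\sum_{j>i}\nu_j(B^\circ(u,\sigma))=\mu_{i+1}(B^\circ(u,\sigma))$. It therefore suffices to show that
$$m+\mu_{i+1}(B^\circ(u,\sigma))\le1.\tag{2}$$

- If $u$ is in the ring, then $m\le\nu_i(B^\circ(c,2\sigma))$ and $B^\circ(u,\sigma)\subseteq B^\circ(c,3\sigma)$. The left side of (2) is at most $\mu_i(B^\circ(c,3\sigma))$, and (1) applies.
- If $u$ is outside, the whole core comes after $u$, so $m\le1-\mu_i(B^\circ(c,\sigma))$. Also $u\in B(z,R)$, so the choice of $c$ gives $\mu_{i+1}(B^\circ(u,\sigma))\le\mu_i(B^\circ(u,\sigma))\le\mu_i(B^\circ(c,\sigma))$.
- If $u$ is in the core, then $B^\circ(u,\sigma)\subseteq B^\circ(c,2\sigma)$, where $\mu_{i+1}$ vanishes, and $m\le1$.

For fixed $i$, the sets $I_i(u)$ are disjoint finite unions of half-open intervals of total length 1, so they partition $[0,1)$. The inequality $d(s_i(t),s_j(t))\ge\sigma_i$ for $j>i$ is the avoidance rule. □

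### A.3 Proof of Theorem 2

By Lemma 1, the points $s_1(t),\dots,s_k(t)$ are distinct. Hence $\Pr[u\in S(t)]=\sum_i\nu_i(u)=p_u$.

Each pair $(i,u)$ with $\nu_i(u)>0$ either exhausts $u$ or is the one split of bundle $i$, and the last bundle has no split. So there are at most $n+k-1$ pairs. Each leftmost choice creates at most one new endpoint, and $S(t)$ takes at most $n+k\le2n$ values. If $qp$ is integral, all masses and endpoints are multiples of $1/q$ by induction. This proves property 3. Taking $q$ to be a common denominator also shows that the running time is polynomial.

Fix $B=B(x,r)$, and say that bundle $i$ touches $B$ if $\nu_i(B)>0$.

**Lower Quota:** Let $j$ be the number of bundles with $R_i\le r$. Then $\mu_{j+1}(B)<1$, either because $j=k$ or by the minimality of $R_{j+1}$. The first $j$ bundles thus take more than $p(B)-1$ mass from $B$, and at least $\lfloor p(B)\rfloor$ of them touch it. Each of these lies in $B(x,(3+\varepsilon)r)$ and contributes a selected point.

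**Upper Quota:** Now let $j$ be the number of bundles with $\sigma_i\le2r$, and suppose $h$ of them touch $B$. These have $R_i\le4r/\varepsilon$, so they lie within distance $r+(2+\varepsilon)4r/\varepsilon=br$ of $x$. Therefore
$$p(B(x,br))\ge h+\mu_{j+1}(B),\qquad|S(t')\cap B(x,br)|\ge h\ \text{ for all }t'.$$
The points $s_i(t)$ with $i>j$ are at pairwise distance greater than $2r$. At most one of them lies in $B$, and none does if $\mu_{j+1}(B)=0$. Thus $|S(t)\cap B|\le h+\mathbf 1[\mu_{j+1}(B)>0]$. This gives both the upper quota and property 2. □

### A.4 Proof of Theorem 3

If $q$ divides $n$, apply Theorem 2 with $p\equiv1/q$ and $\varepsilon=2/3$. By property 3, the lottery is uniform over a list of $q$ sets, and the marginals force each point to lie in exactly one of them. Properties 1 and 2 give balance and the displayed inequality.

Since $p(B(x,r(x)))\ge1$, the lower quota gives $11/3$-fairness. If $u\ne v$ lie in one class, the upper quota gives $p(B(u,17d(u,v)))>1$, so $r(u)\le17d(u,v)$.

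If $q$ does not divide $n$, add fewer than $q$ dummy points to make it divide. Place them at a common distance greater than $17\operatorname{diam}(P)$ from all other points, partition the enlarged space, and delete them. For $x\in P$ and $r\le\operatorname{diam}(P)$, neither ball in the inequality contains a dummy. Larger radii give the same subsets of $P$ as $r=\operatorname{diam}(P)$. □

### A.5 Proof of Lemma 2

Let $\sigma_t=2^t\sigma_0$ be the scale of round $t\ge0$. Regard $p$ as divisible material and follow its movement.

In a *Select* step, the minimality of $Q$ gives $y(Q)-1<y_v$ for every $v\in Q$. So the gathered mass is below 1, and the loser of the Duel ends with less mass than it had before the step. We may therefore take the leftover to be the loser's own material. In this accounting, *Select* does not move unselected material. It moves one unit to the selected point, where it stays, over a distance at most twice the radius of the ball used.

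In *Separate*, a drawn point has no neighbor left within distance $\sigma_t$. Material thus moves at most once, by at most $\sigma_t$. In *Stir*, $\sum_c\omega_c\le y$ and $\operatorname{supp}\omega_c\subseteq B(c,6\sigma_t)$. Material again moves at most once, by at most $12\sigma_t$. After *Select*, every ball of radius $13\sigma_t\le L\sigma_t$ has mass below 1, so all entries of $y$ stay below 1. Moreover, before the *Separate* phase of round $t$, unselected material has moved at most
$$13(\sigma_0+\dots+\sigma_{t-1})<13\sigma_t.\tag{3}$$

The support of $y$ never grows, and $y(P)$ is always an integer. The algorithm thus ends once $L\sigma_t\ge\operatorname{diam}(P)$, which takes polynomially many rounds in the input length. Masses are only added, subtracted, and halved once per round, so their lengths stay polynomial. For the analysis, we let empty rounds continue after termination. Fix $B=B(x,r)$.

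**Lower Quota:** Put $\kappa=26/L=\varepsilon/(3+\varepsilon)$ and $s=r/(1-\kappa)$. Let $t$ be the first round with $L\sigma_t\ge s$. The movement in (3) is zero if $t=0$, and is otherwise less than $26\sigma_{t-1}<\kappa s$. So until the end of this round's *Select* phase, all unselected material originating in $B$ lies in $B(x,r+\kappa s)=B(x,s)$.

Consider the first moment of that phase at which $y(B(x,s))<1$. Every earlier selection used a ball of radius at most $s$, by the choice of $t$ and the least-radius rule. By this moment, more than $p(B)-1$ units of the material of $B$ have been selected. They occupy at least $\lfloor p(B)\rfloor$ selected points, all within distance $3s=(3+\varepsilon)r$ of $x$.

**Upper Quota:** If $B=\{x\}$, the claim holds because $S\subseteq\operatorname{supp}p$. Otherwise $r>\sigma_0$, and the first round $t$ with $\sigma_t\ge2r$ has $\sigma_t<4r$. Consider the state just after its *Separate* phase, and suppose $B$ then contains $h$ selected points. It contains at most one point of $\operatorname{supp}y$, so its final count is at most $h+\mathbf 1[y(B)>0]$.

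By (3), all material now in $B$, selected or not, has moved at most $(13+2L)\sigma_t<(52+8L)r$. Hence $p(B(x,(53+8L)r))\ge h+y(B)$. Finally, $53+8L=261+624/\varepsilon\le900/\varepsilon$. □

### A.6 Proof of Lemma 3

Both operations have $\mathbb E\Delta=0$, $\|\Delta\|_\infty\le1$ and $\|\Delta\|_1\le2$. For every vector $g$, they also satisfy
$$\mathbb E(g\cdot\Delta)^2\le2\sum_vg_v^2\,\mathbb E\Delta_v^2.\tag{4}$$
For a Duel, this holds because only two coordinates change. For Gather$(\omega)$, it follows from
$$\mathbb E\Delta_v^2=\omega_v(\omega(P)-\omega_v),\qquad\mathbb E(g\cdot\Delta)^2=\sum_{\{u,v\}}\omega_u\omega_v(g_u-g_v)^2,\tag{5}$$
where the last sum is over unordered pairs.

Since $\varphi_v(0)=0$ and $\varphi_v(1)=\lambda_v$, we have $\Phi=\sum_v\varphi_v((y+\mathbf 1_S)_v)$. Expanding gives $\Phi'-\Phi=g\cdot\Delta-K\Gamma$, where
$$g_v=\lambda_v+K\lambda_v^2(1-2y_v),\qquad\Gamma=\sum_v\lambda_v^2\Delta_v^2.$$
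Here $|g_v|\le2|\lambda_v|$ and $\Gamma\le2/K^2$, so $|\Phi'-\Phi|\le6/K$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and then (4),
$$\mathbb Ee^{\Phi'-\Phi}\le1-K\,\mathbb E\Gamma+2\,\mathbb E(g\cdot\Delta)^2+2K^2\,\mathbb E\Gamma^2\le1-(K-16-4)\,\mathbb E\Gamma\le e^{-144\,\mathbb E\Gamma}.\qquad\square$$

### A.7 Proof of Lemma 4

During the phase, the set $A$ only shrinks, and each of its points still has its initial mass $y_u$. Put $W=\sum_{u\in A}h_u^2y_um_u$.

Consider one draw. For $v\in A$, let $N(v)$ be the set of other points of $A$ within distance $\sigma$ of $v$, and let $n_v=y(N(v))\le m_v$. Drawing $v$ changes the inner product of $h$ with the current mass vector by $\xi$, and lowers $W$ by at least $\delta$, where
$$\xi=\sum_{u\in N(v)}y_u(h_v-h_u),\qquad\delta=\sum_{u\in N(v)\cup\{v\}}h_u^2y_um_u.$$
The point $v$ is drawn with probability proportional to $y_v$, and the neighbor relation is symmetric. Hence $\mathbb E\xi=0$. This holds for every $h$, so $\mathbb Ey'=y$.

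By Cauchy–Schwarz, $\xi^2\le2h_v^2n_v^2+2n_v\sum_{u\in N(v)}h_u^2y_u$. Therefore
$$y(A)\,\mathbb E\xi^2\le2\sum_{u\in A}h_u^2y_u\Big(n_u^2+\sum_{v\in N(u)}y_vn_v\Big).$$
For $v\in N(u)$ we have $N(v)\subseteq B(u,2\sigma)$, so $n_v\le y_u+m_u$. The bracket is thus at most $n_u(n_u+y_u+m_u)\le2m_u(n_u+y_u)$. On the other hand,
$$y(A)\,\mathbb E\delta=\sum_{u\in A}h_u^2y_um_u(n_u+y_u).$$
It follows that $\mathbb E\xi^2\le4\,\mathbb E\delta$.

Balls of radius $2\sigma$ have $y$-mass below 1, so $|\xi|\le1/50$ and $\delta\le10^{-4}$. Consequently,
$$\mathbb Ee^{\xi-9\delta}\le1-9\,\mathbb E\delta+2\,\mathbb E\xi^2+162\,\mathbb E\delta^2\le1.$$
So $\exp(h\cdot y_{\rm current}+9W)$ is a supermartingale. Initially $W\le\sum_uh_u^2y_um_u$, and at the end $W=0$. □

### A.8 Proof of Theorem 4

Lemma 2 gives balance. Every operation preserves the expectation of $y+\mathbf 1_S$, so the marginals are $p$. By Lemma 3, *Select* does not increase $\mathbb Ee^\Phi$. We show the same for *Separate* and *Stir* taken together. They do not change $S$, so we omit the term $\lambda(S)$.

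Condition on the vector $y$ before *Separate*. Let $y'$ be the vector after *Separate* and $y''$ the vector after *Stir*. Define $m_u$ as in Lemma 4, and put $M_u=y'(B(u,3\sigma))$.

Let $u\in\operatorname{supp}y'$ and $c=c(u)$. The point $c$ is scanned no later than $u$, so $y'(B(c,3\sigma))\ge M_u$. Thus $\omega_c$ has mass at least $y'_u/2$ at $u$ and at least $(M_u-y'_u)/2$ elsewhere. The vectors $\omega_c$ are determined by $y'$. Applying Lemma 3 and (5) to each Gather in turn gives
$$\mathbb E\big[e^{\sum_u\varphi_u(y''_u)}\,\big|\,y'\big]\le\exp\sum_u\Big(\varphi_u(y'_u)-36\lambda_u^2y'_u(M_u-y'_u)\Big).\tag{6}$$

If $y'_u>0$, then $y'_u\ge y_u$. Also $M_u\ge y_u+m_u$, because *Separate* moves mass by at most $\sigma$. The $u$-th term in (6) is therefore
$$y'_u\Big(\lambda_u+\lambda_u^2\big(K-(K-36)y'_u-36M_u\big)\Big)\le h_uy'_u,\qquad h_u:=\lambda_u+\lambda_u^2\big(K(1-y_u)-36m_u\big).$$
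The vector $h$ depends only on $y$. Since $0\le m_u<1-y_u$, we have $|h_u|\le2|\lambda_u|\le1/100$. Lemma 4 now yields
$$\mathbb E\,e^{\sum_u\varphi_u(y''_u)}\le\mathbb E\,e^{h\cdot y'}\le\exp\Big(h\cdot y+36\sum_u\lambda_u^2y_um_u\Big)=\exp\sum_u\varphi_u(y_u).$$

The number of steps is bounded, and at the end $\Phi=\lambda(S)$. We conclude that
$$\mathbb E\,e^{\lambda(S)-\lambda\cdot p}\le\exp\Big(K\sum_v\lambda_v^2p_v(1-p_v)\Big).$$
Take $\lambda=\pm sf$ with $s=t/(2KV+Kt)\le1/K$. Markov's inequality bounds each tail by $e^{-st+Ks^2V}\le e^{-st/2}$, which is the stated bound. □

### A.9 Proof of Theorem 5

Maximize $\Psi(p)=\min_{z\in P}\sum_up_ud(u,z)$ over the fractional $k$-selections $p\in\Pi$ that satisfy:

- every requirement, with $p(B(x,r))$ in place of $|T\cap B(x,r)|$;
- $p(B^\circ(x,D/2))\le1$ for all $x$;
- $\sum_x\int_0^\infty\big(1-p(B(x,r))\big)_+\,dr\le C$.

Each integrand is a step function of $r$ with at most $n$ steps, so this is a linear program of polynomial size. The marginal vector $p^*$ of $T$ is feasible. Indeed, $B^\circ(x,D/2)$ contains at most one point of $T$, and $\Pr[d(x,T)>r]\ge(1-p^*(B(x,r)))_+$ by a union bound. Round an optimal $p$ by Theorem 2 or Theorem 4.

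**Requirements:** Their bounds are integers, so they survive the floor and the ceiling in Definition 3.

**Max-Min Diversity:** For distinct $u,v\in S$, the upper quota gives $p(B(u,b\,d(u,v)))>1$. Hence $b\,d(u,v)\ge D/2$.

**Cost:** If $p(B(x,br))>1$, then $S$ always meets $B(x,abr)$. Otherwise $|S\cap B(x,r)|\le1$ always, so $S$ meets $B(x,r)$ with probability exactly $p(B(x,r))$. In both cases, $\Pr[d(x,S)>abr]\le(1-p(B(x,r)))_+$. Integrating over $r$ and summing over $x$ gives the bound.

**Max-Sum Diversity:** For every $z$, the triangle inequality gives $\mathsf{div}_{\rm ms}(T)\le2(k-1)\sum_{u\in T}d(u,z)$. Hence
$$\mathbb E\,\mathsf{div}_{\rm ms}(T)\le2(k-1)\Psi(p^*)\le2(k-1)\Psi(p).$$
Let $B(z,R)$ be a ball of least radius with $p$-mass greater than $k/2$, and fix $u\in S$. By the lower quota, at least $\lfloor k/2\rfloor$ points of $S$ lie in $B(z,aR)$. By the upper quota and the minimality of $R$, at least $\lfloor k/2\rfloor$ points of $S$ are at distance at least $R/b$ from $u$. Therefore
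$$\sum_{v\in S}d(u,v)\ge\lfloor k/2\rfloor\max\{R/b,\ d(u,z)-aR\}\ge\frac{k-1}{2}\cdot\frac{d(u,z)}{1+ab}.$$
The point $z$ depends only on $p$. Summing over $u\in S$ and taking expectations gives $\mathbb E\,\mathsf{div}_{\rm ms}(S)\ge(k-1)\Psi(p)/(2+2ab)$, and the claim follows. □
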